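\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newenvironment{proofsketch}{\par\addvspace{1ex}\noindent\textit{Proof sketch.}\enspace}{\qed\medskip}
\newcommand{\R}{\mathcal{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\df}{\operatorname{def}}
\newcommand{\Fill}{\operatorname{Fill}}
\newcommand{\exact}{\mathrm{exact}}
\newcommand{\loose}{\mathrm{loose}}

\title{Strategic Robustness without Relaxing the Quota in Multi-Winner Approval Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A voter who sees only some of the other ballots may refuse every misreport that could backfire. The RAT-degree of a rule is the number of ballots such a voter must see before she can manipulate. For approval-based elections of $k\ge2$ out of $m$ candidates by $n$ voters, Sinay and Gonen obtained degree at least $\lfloor dn/(k+2d-1)\rfloor$ against dropping candidates, while multiplying the quota of Justified Representation (JR) by $d$. This guarantee stays below $n/2$, which they conjectured to be a ceiling for reasonable rules other than Approval Voting.

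We show that the quota need not be relaxed. If $m\ge k+4\log_2m+5$, there is an anonymous, weakly efficient rule that satisfies PJR+, a strengthening of JR, and has degree at least $n-1$. This holds against arbitrary misreports, under the same superset criterion for comparing committees. By Peters' impossibility, it is optimal among weakly efficient JR rules when $k\ge3$ divides $n$. For every $m>k$ we obtain degree $n-O(k^3)$. When $m$ exceeds a suitable constant times $k\log k$, an explicit polynomial-time rule has degree at least $n-1$. Our rules use a checksum of the ballots to choose among proportional committees, and we do not claim that they are monotone or Pareto optimal.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A proportional committee rule gives extra attention to voters who have few representatives. This makes it tempting to look less represented than one is, by leaving a popular candidate off one's ballot. Peters showed that the temptation cannot be designed away: if there are $k\ge3$ seats and $k$ divides the number $n$ of voters, then every weakly efficient, proportional Approval-Based Committee (ABC) rule rewards such \emph{free-riding} at some profile~\cite{peters}.

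To exploit that profile without risk, a voter has to recognize it. Risk-avoiding truthfulness~\cite{bu} therefore considers only \emph{safe} manipulations, which do no harm however the unseen ballots turn out. Hartman, Segal-Halevi and Tao defined the \emph{RAT-degree} as the least number of other reports whose observation can make a profitable manipulation safe~\cite{hartman}. Strategyproof rules have degree $n$. The best value for any other rule is $n-1$, at which a single unseen ballot deters every risk-avoiding manipulator.

Sinay and Gonen adapted this measure to free-riding in ABC elections~\cite{sg}. Their $d$-RPAV rules run from Proportional Approval Voting (PAV) at $d=1$ towards Approval Voting (AV). They satisfy Justified Representation (JR) with the quota enlarged from $n/k$ to $dn/k$, and have degree at least $\lfloor dn/(k+2d-1)\rfloor$. To our knowledge these are the best guarantees so far. They give about $n/(k+1)$ at the unrelaxed quota, and less than $n/2$ for every $d$. Sinay and Gonen asked whether this trade-off is optimal. They also conjectured that $n/2$ is a ceiling for reasonable rules other than AV, and suggested anonymity and non-separability as ingredients of a definition of ``reasonable''.

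\subsection*{Our Contributions}

\paragraph{The limit of $d$-RPAV.}
For fixed $k$ and $d$ and large $n$, the bound of~\cite{sg} is within one ballot of the true degree of $d$-RPAV (Theorem~\ref{thm:rpav}). A substantial improvement therefore needs a different rule.

\paragraph{Degree $n-1$ at the unrelaxed quota.}
We introduce \emph{checksum rules}. They are anonymous and weakly efficient and satisfy PJR+, hence JR (Theorem~\ref{thm:axioms}). Their guarantees hold against all misreports, with committees compared by the superset criterion of~\cite{sg}. Let $m$ be the number of candidates.
\begin{itemize}
\item If $m\ge k+4\log_2m+5$, some checksum rule has degree at least $n-1$. This is optimal among weakly efficient JR rules when $k\ge3$ divides $n$ (Theorem~\ref{thm:main}).
\item For every $m>k$, some checksum rule has degree $n-O(k^3)$ (Theorem~\ref{thm:few}).
\end{itemize}
For ten seats and at least $36$ candidates, the guarantee for JR rules thus rises from about $n/11$ to $n-1$. So $d$-RPAV is not on the optimal frontier, and anonymity, weak efficiency and proportionality do not imply an $n/2$ ceiling.

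\paragraph{Computation, strict losses, and typical profiles.}
When $m$ exceeds a constant times $k\log k$, we attain degree at least $n-1$ in polynomial time (Theorem~\ref{thm:poly}). If $n>k$ and a voter disapproves of at least a constant times $k\log m$ candidates, we can make her risk a strict decrease in her number of representatives (Theorem~\ref{thm:strict}). For such voters, immunity extends to the cardinality criterion. Finally, with $O(\log(1/\varepsilon))$ more candidates than Theorem~\ref{thm:main} needs, the rule can extend the Method of Equal Shares with probability at least $1-\varepsilon$ in large electorates with i.i.d.\ ballots of full support (Corollary~\ref{cor:mes}).

\paragraph{Technique.}
Letting one unseen report steer the outcome is a known way to raise the RAT-degree. It underlies the volatile priorities that Hartman et al.\ use for allocating goods~\cite{hartman}, and a modular-sum single-winner rule of Yoshimura~\cite{yoshimura}. The difficulty here is that proportionality forces some candidates into the committee whatever the unseen voter does. A free-rider might force all her candidates in, leaving nothing to steer.

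We remove this difficulty by choosing only among committees that contain a maximal affordable set, in the sense of Brill and Peters~\cite{bp24}, or a maximal set whose funding falls short by less than one seat. Our key lemma (Lemma~\ref{lem:transfer}) shows that if a misreport puts all of a voter's candidates into every such set, then so does the truth. Hence a voter who has something to gain also has a candidate who can be excluded after she misreports. This exclusion has a certificate involving at most $k+1$ candidates, so the unseen voter can use the rest of his ballot to steer.

\subsection*{Organization}

Section~\ref{sec:prelim} sets up the model and Section~\ref{sec:rpav} treats $d$-RPAV. Section~\ref{sec:checksum} constructs checksum rules and states their guarantees. Section~\ref{sec:concl} lists open problems. The main text gives sketches, and the appendix contains complete proofs.

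\section{Preliminaries}
\label{sec:prelim}

\subsection{Problem Definition}

We use the model of~\cite{peters,sg}. There is a set $N$ of $n\ge2$ voters, a set $C$ of $m$ candidates in a fixed order, and a committee size $k$ with $2\le k<m$. A \emph{ballot} is a nonempty proper subset of $C$, and $\mathcal B$ is the set of ballots. A \emph{committee} is a $k$-subset of $C$. A \emph{rule} $\R$ maps each profile $P\in\mathcal B^n$ to one committee.

A candidate is \emph{supported} if some voter approves it. A rule is \emph{weakly efficient} if it elects only supported candidates whenever at least $k$ are supported. It is \emph{anonymous} if it depends only on the multiset of ballots.

\subsection{Thiele Rules}

Given weights $w_1,w_2,\dots$, a Thiele rule elects the committee $V$ that maximizes $\sum_{j\in N}(w_1+\dots+w_{|P_j\cap V|})$, with lexicographic tie-breaking. For $d\ge1$, the rule $d$-RPAV has weights $w_r=d/(r+d-1)$.

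\subsection{Notations}

The \emph{quota} is $q=n/k$, which need not be an integer. For $X\subseteq C$, let $N_P(X)=\{j\in N:P_j\cap X\neq\emptyset\}$. We write $X+c$ for $X\cup\{c\}$ and $X-c$ for $X\setminus\{c\}$. Logarithms have base $2$, and $s=\lceil\log(m+2)\rceil$.

The manipulator is voter $i$. Her true ballot is $P_i$ and her misreport is $A_i\ne P_i$. She knows the ballots of a set $F\subseteq N\setminus\{i\}$. A \emph{completion} assigns ballots to the remaining voters, who are called \emph{unknown}. Each completion yields a truthful profile $P$ and a manipulated profile $P'=(A_i,P_{-i})$. A prime on a profile always denotes this replacement.

\subsection{Definitions of Strategy-Proofness and Vulnerability}

\begin{definition}[Safe and profitable misreports]
Given the known ballots, $A_i$ is \emph{safe} if $\R(P')\cap P_i\supseteq\R(P)\cap P_i$ for every completion. It is \emph{profitable} if $\R(P')\cap P_i\supsetneq\R(P)\cap P_i$ for some completion.
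\end{definition}

\begin{definition}[Degrees]
The \emph{unrestricted degree} of a rule is the least $|F|$ for which some voter, with some true ballot and some known ballots, has a safe and profitable misreport. It is $n$ if there is no such case. The \emph{dropping degree} is defined in the same way, allowing only $A_i\subsetneq P_i$.
\end{definition}

The dropping degree is the S-RASProof-DC degree of~\cite{sg}, and it is at least the unrestricted degree. A safe and profitable misreport remains so when further ballots of a profitable completion are revealed. To prove that a degree exceeds $f$, it therefore suffices to treat $|F|=f$.

\subsection{Definitions of Proportionality}

\begin{definition}[PJR+~\cite{azizlee,bp23}]
A committee $V$ satisfies \emph{PJR+} if there are no integer $\ell\ge1$, candidate $c\notin V$ and group $S$ of at least $\ell q$ voters who all approve $c$ such that $|V\cap\bigcup_{j\in S}P_j|<\ell$.
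\end{definition}

The case $\ell=1$ is JR~\cite{aziz}. It implies the $\alpha$-JR and $\frac1d$-proportionality axioms used in~\cite{sg} for all $\alpha,d\ge1$. Extended Justified Representation (EJR)~\cite{aziz} asks that every group of at least $\ell q$ voters with $\ell$ commonly approved candidates contain a voter who approves at least $\ell$ winners. A rule satisfies an axiom if all its outputs do.

We use the following consequence of~\cite[Theorem~5.1]{peters}, whose proportionality axiom is weaker than JR.

\begin{proposition}[Peters]
\label{prop:peters}
If $k\ge3$ divides $n$, every weakly efficient JR rule has dropping degree at most $n-1$.
\end{proposition}

\section{The Dropping Degree of the $d$-RPAV Rule}
\label{sec:rpav}

The lower bound of~\cite{sg} for $d$-RPAV is $\lfloor dn/(k+2d-1)\rfloor$. In large electorates, no analysis of that rule can improve it by more than one.

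\begin{theorem}
\label{thm:rpav}
Fix $k\ge2$ and $d\ge1$. For all sufficiently large $n$, the dropping degree of $d$-RPAV is at most $\left\lfloor\frac{dn}{k+2d-1}\right\rfloor+1$.
\end{theorem}

\begin{proofsketch}
An averaging argument shows that this many ballots $\{a\}$ force the election of $a$. A voter with ballot $\{a,b\}$ can then drop $a$, which only favors committees containing $b$. See Appendix~\ref{app:rpav}.
\end{proofsketch}

Under any JR rule, $\lceil n/k\rceil$ known ballots can secure $a$. To reach a higher degree, we will make dropping $a$ put $b$ at risk.

\section{A Higher Degree at the Unrelaxed Quota: Checksum Rules}
\label{sec:checksum}

We first describe the committees our rules may elect, and then how one is selected. Everything in this section is proved in Appendix~\ref{app:checksum}.

\subsection{Saturated Sets}

Suppose each voter has one unit of money to spend on candidates she approves, and each candidate costs $q$. By the max-flow min-cut theorem, the part of the cost of $W\subseteq C$ that cannot be paid is the \emph{deficit}
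\[
\df_P(W)=\max_{X\subseteq W}\bigl(q|X|-|N_P(X)|\bigr)\ \ge 0 .
\]

\begin{definition}[Feasible and saturated sets]
A set $W$ is \emph{exact-feasible} at $P$ if $\df_P(W)=0$, and \emph{loose-feasible} if $\df_P(W)<q$. For $\tau\in\{\exact,\loose\}$, a \emph{$\tau$-saturated} set is an inclusion-maximal $\tau$-feasible set. A set $X$ \emph{$\tau$-blocks} $c$ if $X$ is $\tau$-feasible and $X+c$ is not.
\end{definition}

Exact feasibility is the affordability of~\cite{bp24}, which derives from priceability~\cite{ps}. For either $\tau$, subsets of feasible sets are feasible. Feasibility of $W$ depends only on the approvals inside $W$, and it survives added approvals. A feasible set has at most $k$ members, all of them supported. The advantage of the loose standard is that every supported candidate is loose-feasible on its own.

\begin{example}
Let $k=2$ and let the ballots be $\{a\},\{a,c\},\{b\},\{b\}$, so $q=2$. The only exact-saturated set is $\{a,b\}$, which leaves no seat for $c$. The loose-saturated sets are $\{a,b\}$ and $\{b,c\}$.
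\end{example}

The first lemma extends a standard budget argument (compare~\cite{bp23,ps}) to the loose standard. The second is the source of our strategic guarantees.

\begin{lemma}
\label{lem:pjr}
Every committee that contains a $\tau$-saturated set satisfies PJR+.
\end{lemma}

\begin{lemma}[Transfer]
\label{lem:transfer}
If some $\tau$-saturated set at $P$ omits a member of $P_i$, then for every misreport $A_i$, some $\tau$-saturated set at $P'$ omits a member of $P_i$.
\end{lemma}

For $X,L\subseteq C$, the committee $\Fill(P;\tau,X,L)$ is built as follows, with all choices made in the fixed candidate order.
\begin{enumerate}
\item Start from $X$ if it is $\tau$-feasible, and from $\emptyset$ otherwise.
\item Go through the candidates, adding each one that keeps the set $\tau$-feasible.
\item Give any remaining seats first to supported members of $L$, then to other supported candidates, and last to unsupported candidates.
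\end{enumerate}
Step 2 ends with a $\tau$-saturated set. A feasible $X$ is always elected in full. Moreover,
\begin{equation}
\label{eq:veto}
\begin{gathered}
\text{if $X$ $\tau$-blocks $c$ at $P$ and $L\subseteq C-c$ has at least $k$ supported members,}\\
\text{then } c\notin\Fill(P;\tau,X,L).
\end{gathered}
\end{equation}
Indeed, Step 2 cannot add $c$, and Step 3 needs only members of $L$.

\subsection{The Rules and Their Proportionality}

Let $H_0,H_1,E$ be finite abelian groups with $|E|\ge m+2$, and identify the candidates with distinct nonzero elements of $E$. For a candidate $e$, let $\pi_P(e)\in\Z_2$ be the parity of its number of approvals. For other $e\in E$, let $\pi_P(e)=0$. A \emph{labeling} is a map
\[
\lambda:\mathcal B\to G,\qquad G=H_0\times H_1\times E\times\Z_2 .
\]
The \emph{checksum} of $P$ is $\Lambda(P)=\sum_{j\in N}\lambda(P_j)$. If $\Lambda(P)=(h_0,h_1,e,b)$, the \emph{signal} of $P$ is
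\[
\sigma(P)=\begin{cases}(1,h_1)&\text{if $e\neq0$ and $b=\pi_P(e)$,}\\(0,h_0)&\text{otherwise.}\end{cases}
\]
The parity test lets the signal separate $P$ from $P'$ even when $\lambda(P_i)=\lambda(A_i)$.

\begin{definition}[Checksum rules]
A \emph{checksum rule} elects $\Fill(P;\tau,X,L)$, where $(\tau,X,L)$ is determined by $\sigma(P)$ and the multiset of ballots. We use two kinds.
\begin{itemize}
\item In a \emph{basic} rule, elements of $H_0$ and $H_1$ name candidates through fixed surjections onto $C$. Let $h$ name $c$. Signal $(1,h)$ selects $(\loose,\{c\},\emptyset)$. Signal $(0,h)$ selects $(\loose,X,C-c)$, where $X$ is the lexicographically first set that loose-blocks $c$, or $\emptyset$ if there is none.
\item In a \emph{direct} rule, $E$ is the additive group of the field $\K$ with $2^s$ elements, and $H_0=H_1=\K^{2k+1}$. For $h=(u_0,\dots,u_{2k})$, both $(0,h)$ and $(1,h)$ select the triple \emph{encoded} by $h$. In this triple, $\tau=\exact$ if and only if $u_0=0$, the set $X$ consists of the candidates among $u_1,\dots,u_k$, and $L$ consists of those among $u_{k+1},\dots,u_{2k}$.
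\end{itemize}
\end{definition}

Note that every triple with $|X|,|L|\le k$ has an encoding.

\begin{theorem}
\label{thm:axioms}
Every checksum rule is anonymous and weakly efficient and satisfies PJR+.
\end{theorem}

\subsection{Strategic Robustness}

The next lemma shows that one value of the checksum can prescribe both the truthful and the manipulated signal.

\begin{lemma}[Steering]
\label{lem:steer}
Fix a labeling, ballots $P_i\neq A_i$, and elements $h_0\in H_0$ and $h_1\in H_1$. There are a candidate $x$ and elements $g_0,g_1\in G$ such that, for every $P_{-i}$,
\[
\Lambda(P)=g_{\pi_P(x)}\quad\Longrightarrow\quad\sigma(P)=(1,h_1)\ \text{ and }\ \sigma(P')=(0,h_0).
\]
\end{lemma}

The unknown voter must reach this value while part of his ballot is prescribed. Call $\lambda$ \emph{$z$-rich}, for $2\le z\le m$, if for all $\emptyset\ne T\subsetneq Z\subseteq C$ with $|Z|\le z$ and all $g\in G$, some ballot $B$ has $B\cap Z=T$ and $\lambda(B)=g$. This is the problem of writing to a memory with stuck cells~\cite{kt}, and the following constructions are standard in that setting.

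\begin{lemma}
\label{lem:rich}
Let $z\ge2$.
\begin{enumerate}
\item[(a)] If $2^{m-z}\ge2m|G|$, a $z$-rich labeling exists.
\item[(b)] If $z\le\lfloor m/s\rfloor-4k-4$, the group of a direct rule has an explicit $z$-rich labeling that is computable in polynomial time.
\end{enumerate}
\end{lemma}

We can now state our main result.

\begin{theorem}
\label{thm:main}
If $m\ge k+4\log m+5$, some basic checksum rule has unrestricted degree at least $n-1$. If in addition $k\ge3$ divides $n$, both of its degrees equal $n-1$, the maximum among weakly efficient JR rules.
\end{theorem}

\begin{proofsketch}
If a misreport is profitable, some truthful outcome omits a member of $P_i$. By Lemma~\ref{lem:transfer}, some $c\in P_i$ is blocked by a set $X$ after the misreport. We fix the unknown voter's approvals on $X+c$ so that this remains true. His other approvals then steer the rule to include $c$ at $P$ and exclude it at $P'$.
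\end{proofsketch}

With very few candidates, one ballot has too few free positions for this argument. A number of unknown voters that does not depend on $n$ can share the work.

\begin{theorem}
\label{thm:few}
For every $m>k$, some basic checksum rule has unrestricted degree at least $n-2(m+3)^3$. Hence, for every $m>k$, some checksum rule has unrestricted degree at least $n-O(k^3)$, with an absolute implied constant.
\end{theorem}

\begin{proofsketch}
Let the checksum be the total number of approvals modulo $|G|$. We find a candidate $y$ whom the unknown voters may approve or omit without unblocking $c$. The number who omit $y$ controls the checksum.
\end{proofsketch}

\subsection{Computation, Strict Losses, and Typical Profiles}

A basic rule searches for a blocking set. A direct rule reads one from the checksum, which avoids the search.

\begin{theorem}
\label{thm:poly}
If $\lfloor m/s\rfloor\ge5k+6$, an explicit direct checksum rule runs in time polynomial in $n$ and $m$ and has unrestricted degree at least $n-1$.
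\end{theorem}

Under the superset criterion, exchanging one approved winner for another already counts as a risk. Direct rules can threaten a loss with no compensation.

\begin{theorem}
\label{thm:strict}
Let $n>k$, and let $\R$ be a direct checksum rule with a $z$-rich labeling. Suppose voter $i$ knows at most $n-2$ ballots and $|P_i|\le z-2k-1$. Then either $P_i\subseteq\R(P)$ for every completion, or every misreport has a completion with
\[
\R(P')\cap P_i\subsetneq\R(P)\cap P_i .
\]
There is a labeling for which this covers all $|P_i|\le m-5(k+1)s$, and a polynomial-time one for which it covers all $|P_i|\le\lfloor m/s\rfloor-6k-5$.
\end{theorem}

Such a voter has no safe and profitable misreport under any utility that is a strictly increasing function of her set of approved winners, including their number.

\begin{proofsketch}
If $P_i$ is loose-feasible without the unknown voter, we elect all of it at $P$ and exclude one member at $P'$. Otherwise we use the exact standard at $P'$, with all spare seats outside $P_i$. The loose standard then leaves room for one more member of $P_i$ at $P$.
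\end{proofsketch}

A deterrent only has to be possible, so the rule may follow a conventional method for most checksums. The Method of Equal Shares (MES), with ties broken by the candidate order, buys an exact-feasible set, and every committee containing that set satisfies EJR~\cite{ps}.

\begin{corollary}
\label{cor:mes}
Let $t\ge1$ be an integer with $m\ge k+4\log m+2\log t+5$. There are checksum rules, one for each $n$, of unrestricted degree at least $n-1$ with the following property. If ballots are drawn independently from any fixed distribution with full support on $\mathcal B$, then with probability at least $1-2/t-o(1)$ as $n\to\infty$, the outcome contains the set bought by MES and satisfies EJR.
\end{corollary}

\section{Conclusions and Future Work}
\label{sec:concl}

Once $m\ge k+4\log m+5$, a rule can satisfy PJR+ and still deny a safe and profitable manipulation to every voter who misses even one ballot. In this range, enlarging the quota can raise the best achievable degree by at most one. The trade-off found in~\cite{sg} is essentially tight for $d$-RPAV, but proportionality alone does not impose it.

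We leave three problems open. The first is whether further axioms restore a ceiling. Checksum rules are deliberately sensitive to small changes in the profile, and we make no claim of monotonicity, neutrality or Pareto optimality. For single-winner tops-only rules with at least three alternatives, Yoshimura derived a $\lceil n/2\rceil$ ceiling from anonymity, unanimity and monotonicity~\cite{yoshimura}. For irresolute ABC rules, Kluiving et al.\ proved an impossibility involving proportionality, strategyproofness and Pareto efficiency~\cite{kluiving}. A version of the Sinay--Gonen conjecture with such axioms may well hold. The second problem is whether degree $n-1$ is compatible with EJR on every profile. The third is to find the optimal degree when $m$ is very close to $k$, and to remove the restriction on ballot length from Theorem~\ref{thm:strict}.

\appendix

\section{Proofs for Section~\ref{sec:rpav}}
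\label{app:rpav}

\begin{proof}[of Theorem~\ref{thm:rpav}]
Let $f=\lfloor dn/(k+2d-1)\rfloor+1$. Then $f(k+d-1)>d(n-f)$, that is, $f>(n-f)w_k$. Since $f\le n/2+1$, we may assume that $n$ is large enough for $(n-f-2)w_k>1$. Let $a,b,c$ be the first three candidates, in that order. Let all $f$ known ballots be $\{a\}$, and take $P_i=\{a,b\}$ and $A_i=\{b\}$.

\emph{Safety.} Fix a completion, either report of $i$, and a committee $V$ without $a$. Sum, over the members of $V$, the score lost by removing that member alone. A voter who approves $r\ge1$ members contributes $rw_r\le kw_k$, and the known voters contribute nothing. So some member can be removed at a loss of at most $(n-f)w_k<f$. Adding $a$ then gains at least $f$. Hence $a$ is always elected.

For a committee containing $a$, passing from $P$ to $P'$ lowers the score by $w_2<1$ if it contains $b$, and by $1$ otherwise. Thus $b\in\R(P)$ implies $b\in\R(P')$, and the drop is safe.

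\emph{Profit.} Choose $D\subseteq C\setminus\{a,b,c\}$ with $|D|=k-2$. Let one unknown voter report $\{c\}$, and let the other $n-f-2$ report $D+a$. Replacing a committee member outside $D+a$ by a missing member of $D$ loses at most $1$ and gains more than $1$. So both outcomes contain $D+a$, and one seat remains. At $P$, candidate $c$ contributes $1$, candidate $b$ contributes $w_2$, and all others contribute $0$, so $c$ wins. At $P'$, both $b$ and $c$ contribute $1$, and $b$ wins the tie.
\qed
\end{proof}

\section{Proofs for Section~\ref{sec:checksum}}
\label{app:checksum}

\begin{proof}[of Lemma~\ref{lem:pjr}]
Let $V$ contain a $\tau$-saturated set $W$, and suppose $(\ell,c,S)$ violates PJR+. Put $U=W\cap\bigcup_{j\in S}P_j$, so $|U|\le\ell-1$. For every $X\subseteq W$, the sets $S$ and $N_P(X\setminus U)$ are disjoint subsets of $N_P(X+c)$, and $|X+c|\le|X\setminus U|+\ell$. Since $|S|\ge\ell q$,
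\[
q|X+c|-|N_P(X+c)|\le q|X\setminus U|-|N_P(X\setminus U)|\le\df_P(W).
\]
Hence $\df_P(W+c)=\df_P(W)$. As $c\notin W$, this contradicts maximality.
\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:transfer}]
The two profiles differ only in the ballot of $i$, so
\begin{equation}
\label{eq:compare}
\begin{aligned}
N_P(X)&\supseteq N_{P'}(X)&&\text{if }X\cap P_i\ne\emptyset,\\
N_P(X)&\subseteq N_{P'}(X)&&\text{if }X\cap P_i=\emptyset.
\end{aligned}
\end{equation}
Let $W$ be $\tau$-saturated at $P$ with $P_i\not\subseteq W$. By the second line of \eqref{eq:compare}, $W\setminus P_i$ is $\tau$-feasible at $P'$. Extend it to a $\tau$-saturated set $W^*$ at $P'$.

Suppose $P_i\subseteq W^*$. Then $W\cup P_i\subseteq W^*$. Every subset of $W\cup P_i$ lies in $W$ or meets $P_i$, so the first line of \eqref{eq:compare} gives
\[
\df_P(W\cup P_i)\le\max\{\df_P(W),\ \df_{P'}(W^*)\}.
\]
Thus $W\cup P_i$ is $\tau$-feasible at $P$, contradicting the maximality of $W$. So $W^*$ omits a member of $P_i$.
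\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:axioms}]
The signal and the procedure $\Fill$ depend on the profile only through the multiset of ballots, which gives anonymity. Feasible sets contain only supported candidates, and Step 3 takes unsupported candidates last, which gives weak efficiency. The output contains a saturated set, so Lemma~\ref{lem:pjr} gives PJR+.
\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:steer}]
Write $\lambda(A_i)-\lambda(P_i)=(\delta_0,\delta_1,\delta_E,\delta_b)$. This equals $\Lambda(P')-\Lambda(P)$ for every $P_{-i}$. Choose a nonzero $e\in E$ as follows.
\begin{enumerate}
\item If $\delta_E\neq0$, let $e=-\delta_E$.
\item If $\delta_E=0$ and $\delta_b=0$, let $e$ be a candidate in exactly one of $P_i$ and $A_i$.
\item If $\delta_E=0$ and $\delta_b=1$, let $e$ be a nonzero element that is not a candidate. One exists because $|E|\ge m+2$.
\end{enumerate}
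If $e$ is a candidate, put $x=e$ and $g_\beta=(h_0-\delta_0,h_1,e,\beta)$ for $\beta\in\{0,1\}$. Otherwise let $x$ be any candidate and put $g_0=g_1=(h_0-\delta_0,h_1,e,0)$. Either way, $\Lambda(P)=g_{\pi_P(x)}$ implies
\begin{align*}
\Lambda(P)&=(h_0-\delta_0,\ h_1,\ e,\ \pi_P(e)),\\
\Lambda(P')&=(h_0,\ h_1+\delta_1,\ e+\delta_E,\ \pi_P(e)+\delta_b).
\end{align*}
So $\sigma(P)=(1,h_1)$. In case 1, the third coordinate of $\Lambda(P')$ is zero. In cases 2 and 3 it is $e$, and $\pi_P(e)+\delta_b\ne\pi_{P'}(e)$. So $\sigma(P')=(0,h_0)$.
\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:rich}]
Since $\emptyset\neq T\subsetneq Z$, every $B\subseteq C$ with $B\cap Z=T$ is a ballot.

(a) Choose the labels independently and uniformly from $G$. For a fixed triple $(Z,T,g)$, at least $2^{m-z}$ ballots have $B\cap Z=T$. The probability that none has label $g$ is at most $\exp(-2^{m-z}/|G|)\le\exp(-2m)$. The hypothesis gives $|G|\le2^m$, so there are at most $3^m|G|\le6^m$ triples. As $6^m\exp(-2m)<1$, some labeling works for all of them.

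(b) Put $r=4k+4$. Take $\lfloor m/s\rfloor$ disjoint blocks of $s$ candidates each, and give the blocks distinct elements $\alpha_t\in\K$. Using a basis of $\K$ over $\Z_2$, read the restriction of $B$ to block $t$ as an element $\beta_t(B)\in\K$. Define
\[
\lambda^*(B)=\sum_t\beta_t(B)\,(1,\alpha_t,\dots,\alpha_t^{r-1})\in\K^r .
\]
If $|Z|\le z$, we can pick $r$ blocks disjoint from $Z$. Their vectors form an invertible Vandermonde matrix. So we can start from $T$ and choose the contents of these blocks to reach any value of $\lambda^*$. Keeping only one bit of the last coordinate maps $\K^r$ onto $G=\K^{4k+3}\times\Z_2$, and the composition is $z$-rich. Since $|\K|<2(m+2)$, the field can be constructed, and the labeling evaluated, in polynomial time.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Take $H_0=H_1=\Z_m$ and $E=\Z_{m+2}$. Then
\[
2m|G|=4m^3(m+2)\le8m^4\le2^{m-k-2},
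\]
so Lemma~\ref{lem:rich}(a) gives a $(k+2)$-rich labeling. Let $\R$ be the resulting basic rule. Suppose exactly one voter $j$ is unknown and $A_i$ is profitable. Then some completion has a truthful profile $Q$ with $P_i\not\subseteq\R(Q)$. From this fact alone, we show that $A_i$ is not safe.

\smallskip\noindent\textbf{Step 1: A blocked candidate.}
The committee $\R(Q)$ contains a $\tau$-saturated set for some $\tau$, and that set omits a member of $P_i$. For a basic rule, $\tau=\loose$. By Lemma~\ref{lem:transfer}, there are a $\tau$-saturated set $X$ at $Q'$ and a candidate $c\in P_i\setminus X$. Thus $X$ $\tau$-blocks $c$ at $Q'$, and $|X|\le k$. Choose $L$ with $X\subseteq L\subseteq C-c$ and $|L|=k$.

\smallskip\noindent\textbf{Step 2: The two signals.}
Let $h_0\in H_0$ and $h_1\in H_1$ both name $c$. Take $x,g_0,g_1$ from Lemma~\ref{lem:steer}.

\smallskip\noindent\textbf{Step 3: The unknown ballot.}
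Choose $Z\supseteq L\cup\{c,x\}$ with $|Z|=k+2$, and let
\[
T=(Q_j\cap X)\ \cup\ \bigl(Z\setminus(X+c)\bigr).
\]
Then $T\neq\emptyset$ because $|X+c|\le k+1$, and $T\ne Z$ because $c\notin T$. Since $x\in Z$, all ballots $B$ of $j$ with $B\cap Z=T$ give the same truthful parity $\beta$ for $x$. By richness, one of them satisfies
\[
\lambda(B)=g_\beta-\sum_{v\in N\setminus\{j\}}\lambda(Q_v).
\]
Let $P$ and $P'$ be the profiles of this completion. Then $\sigma(P)=(1,h_1)$ and $\sigma(P')=(0,h_0)$.

The profiles $P'$ and $Q'$ have the same approvals inside $X$. Inside $X+c$, the only possible change is that $j$ no longer approves $c$. Hence $X$ still $\tau$-blocks $c$ at $P'$. Every member of $L$ is supported at $P'$: those in $X$ by feasibility, and the others by voter $j$.

\smallskip\noindent\textbf{Step 4: The outcomes.}
At $P$, voter $i$ approves $c$, so $\{c\}$ is loose-feasible and $c\in\R(P)$. At $P'$, the rule starts from a set that blocks $c$, and at least $k$ candidates other than $c$ are supported. By \eqref{eq:veto}, $c\notin\R(P')$. So $A_i$ is not safe, and the unrestricted degree is at least $n-1$.

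The last claim follows from Theorem~\ref{thm:axioms} and Proposition~\ref{prop:peters}.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:few}]
Let $p$ be the least odd integer with $p\ge m$. Take $H_0=\Z_p$, $H_1=\Z_{p+2}$ and $E=\Z_{p+4}$. The numbers $2,p,p+2,p+4$ are pairwise coprime, so $G$ is cyclic of order
\[
M=2p(p+2)(p+4)\le2(m+3)^3 .
\]
Let $\gamma$ generate $G$, and let $\R$ be the basic rule with $\lambda(B)=|B|\gamma$. We show that its unrestricted degree is at least $n-M$. This is trivial for $n\le M$. Otherwise, suppose exactly $M$ voters are unknown and $A_i$ is profitable. As in Step 1 above, some completion has a manipulated profile $Q'$ with a loose-saturated set $W$ that omits some $c\in P_i$.

\smallskip\noindent\textbf{Step 1: Adjustable ballots.}
We construct a set $X$, a set $D\subseteq C-c$ with $|D|\ge2$, and new unknown ballots $B_j$ with $D\subseteq B_j\subseteq C-c$, such that the following holds.
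\begin{itemize}
\item[$(*)$] For any $y\in D$, if fewer than $M$ unknown voters delete $y$ from their new ballots, then at the manipulated profile $X$ loose-blocks $c$ and all of $C-c$ is supported.
\end{itemize}
The ballots remain nonempty after a deletion because $|D|\ge2$.

\emph{Case 1: $|W|=k$.} Let $X=W$ and $D=B_j=C-c$ for every unknown $j$. Then $|D|=m-1\ge2$. Some unknown voter deletes nothing, so all of $C-c$ is supported. In particular, each singleton in $X$ is loose-feasible. Every larger subset of $X$ meets all unknown ballots, so it has at least as many supporters as at $Q'$. Hence $X$ is loose-feasible. The set $X+c$ has $k+1$ members and is not.

\emph{Case 2: $|W|<k$.} Since $\df_{Q'}(W)<q\le\df_{Q'}(W+c)$, some $X\subseteq W$ satisfies
\begin{equation}
\label{eq:witness}
|N_{Q'}(X+c)|\le q|X| .
\end{equation}
Let $D=C\setminus(X+c)$, so $|D|\ge m-k\ge1$. Suppose $|D|=1$. Then $m=k+1$, $X=W$ and $|X|=k-1$. By \eqref{eq:witness}, at least $n-q(k-1)=q$ voters have ballot $D$ at $Q'$. The committee $W+c$ leaves them unrepresented, contradicting Lemma~\ref{lem:pjr}. So $|D|\ge2$.

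For each unknown $j$, let $B_j=C-c$ if his ballot at $Q'$ meets $X+c$, and $B_j=D$ otherwise. With or without deletions of $y$, no subset of $X$ loses a supporter and $X+c$ gains none. So $X$ remains loose-feasible, and \eqref{eq:witness} shows that $X+c$ is not. The members of $X$ are supported by feasibility, and those of $D$ by a voter who deletes nothing. This proves $(*)$.

\smallskip\noindent\textbf{Step 2: Steering.}
Let $h_0$ and $h_1$ name $c$, take $x,g_0,g_1$ from Lemma~\ref{lem:steer}, and choose $y\in D-x$. As the number of voters deleting $y$ runs from $0$ to $M-1$, the checksum $\Lambda(P)$ takes every value in $G$, while $\pi_P(x)$ stays fixed. So one of these completions has $\sigma(P)=(1,h_1)$ and $\sigma(P')=(0,h_0)$. There $c\in\R(P)$, because $i$ approves $c$. By $(*)$ and \eqref{eq:veto}, $c\notin\R(P')$. Hence $A_i$ is not safe.

\smallskip
For the second claim, use Theorem~\ref{thm:main} when it applies. Otherwise $m<k+4\log m+5$. Since $4\log m+5\le m/2$ for $m\ge64$, this forces $m<\max\{64,2k\}$, and so $M=O(k^3)$.
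\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:poly}]
Use the labeling of Lemma~\ref{lem:rich}(b), which is $(k+2)$-rich by hypothesis. Repeat the proof of Theorem~\ref{thm:main}, whose Steps 1 and 3 hold for either $\tau$. In Step 2, let $h_1$ encode $(\loose,\{c\},\emptyset)$ and let $h_0$ encode $(\tau,X,L)$. Then $c\in\R(P)$ as before. Step 3 shows that $X$ $\tau$-blocks $c$ at $P'$ and that all of $L$ is supported there, so \eqref{eq:veto} gives $c\notin\R(P')$.

The rule computes one checksum and makes at most $m+1$ feasibility tests. To test $W$, join a source to each member of $W$ with capacity $q$, each member to its approvers with infinite capacity, and each voter to a sink with capacity $1$. The minimum cut has value
\[
\min_{X\subseteq W}\bigl(q|W\setminus X|+|N_P(X)|\bigr)=q|W|-\df_P(W),
\]
so each test takes polynomial time.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:strict}]
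Fix a misreport $A_i$, and suppose some completion has a truthful profile $Q$ with $P_i\not\subseteq\R(Q)$. Keep all ballots as in $Q$ except that of one unknown voter $j$. Let $O$ and $O'$ be the truthful and manipulated profiles with the ballot of $j$ replaced by $\emptyset$. We use them only to evaluate deficits, with the same quota $q$. Note that $m\ge z\ge|P_i|+2k+1\ge k+2$.

\smallskip\noindent\textbf{Case 1: $P_i$ is loose-feasible at $O$.}
Then $|P_i|\le k$, and $P_i$ is loose-feasible at the truthful profile whatever $j$ reports. Repeat the proof of Theorem~\ref{thm:poly}, which needs only $(k+2)$-richness and $P_i\not\subseteq\R(Q)$, with $h_1$ encoding $(\loose,P_i,\emptyset)$. The resulting completion has $P_i\subseteq\R(P)$, while some $c\in P_i$ is missing from $\R(P')$.

\smallskip\noindent\textbf{Case 2: $P_i$ is not loose-feasible at $O$.}
Then $|P_i|\ge2$. Let $W$ be exact-saturated at $O'$, and put $Y=W\cap P_i$. By \eqref{eq:compare}, $Y$ is exact-feasible at $O$, so $Y\ne P_i$. Choose $c\in P_i\setminus Y$. Let $S=\emptyset$ if $Y+c$ is loose-feasible at $O$, and $S=\{c\}$ otherwise. We claim that every ballot $B$ of $j$ with $B\cap(P_i\cup W)=S$ has two properties.

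\emph{(i) The set $Y+c$ is loose-feasible at $P$.} This is immediate if $S=\emptyset$. If $S=\{c\}$, then $Y$ is still exact-feasible, and every $X\subseteq Y$ satisfies
\[
|N_P(X+c)|\ge|N_O(X)|+1>q|X| .
\]
Hence $\df_P(Y+c)<q$.

\emph{(ii) At $P'$, the set $W$ exact-blocks every $a\in P_i\setminus W$.} The set $W$ is still exact-feasible. If $a\notin S$, voter $j$ approves no member of $W+a$, so $W+a$ is infeasible as it was at $O'$. If $a\in S$, then $a=c$ and $\df_O(Y+c)\ge q$. One voter changes a deficit by at most $1$, so \eqref{eq:compare} and $n>k$ give
\[
\df_{P'}(W+c)\ge\df_{P'}(Y+c)\ge\df_P(Y+c)\ge q-1>0 .
\]

By (i), $|Y+c|\le k$. Choose a $k$-set $L\subseteq C\setminus(P_i\cup W)$, which exists because $m\ge|P_i|+2k$. Let $h_1$ encode $(\loose,Y+c,\emptyset)$, let $h_0$ encode $(\exact,W,L)$, and take $x,g_0,g_1$ from Lemma~\ref{lem:steer}. Put
\[
Z=P_i\cup W\cup L\cup\{x\},\qquad T=S\cup L .
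\]
Then $|Z|\le z$ and $T\neq\emptyset$. Also $T\ne Z$, because $|P_i|\ge2$. Prescribing $B\cap Z=T$ fixes $\pi_P(x)$, so richness gives such a ballot $B$ with $\sigma(P)=(1,h_1)$ and $\sigma(P')=(0,h_0)$.

By (i), $Y+c\subseteq\R(P)$. At $P'$, all of $W$ is elected and all of $L$ is supported. By (ii) and \eqref{eq:veto}, no member of $P_i\setminus W$ is elected. Therefore
\[
\R(P')\cap P_i=Y\subsetneq Y+c\subseteq\R(P)\cap P_i .
\]

\smallskip\noindent\textbf{The two labelings.}
Each of the last two claims is vacuous unless its bound on $|P_i|$ is positive, so assume that it is. Since $s\ge3$,
\[
2m|G|=4m\cdot2^{(4k+3)s}\le2^{(4k+5)s}.
\]
Lemma~\ref{lem:rich}(a) therefore applies with $z=m-(4k+5)s$. As $2k+1\le ks$, we get $z-2k-1\ge m-5(k+1)s$. Lemma~\ref{lem:rich}(b) applies with $z=\lfloor m/s\rfloor-4k-4$, which gives $z-2k-1=\lfloor m/s\rfloor-6k-5$.
\qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:mes}]
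Take $H_0=H_1=\Z_{mt}$ and $E=\Z_{m+2}$. Then $2m|G|\le8m^4t^2\le2^{m-k-2}$, so there is a $(k+2)$-rich labeling $\lambda$, which we use for all $n$. In each of $H_0$ and $H_1$, let $m$ elements name the $m$ candidates and let the rest name nobody. If the signal names a candidate, proceed as a basic rule does. Otherwise elect $\Fill(P;\loose,W_{\mathrm{MES}},\emptyset)$, where $W_{\mathrm{MES}}$ is the set bought by MES. This set is exact-feasible, hence loose-feasible, so it is elected in full.

Every outcome contains a loose-saturated set, and every candidate has a name in both groups. So the proof of Theorem~\ref{thm:main} applies unchanged.

A rich labeling is surjective, so the label of a random ballot has full support on $G$. A random walk on a finite group whose steps have full support converges to the uniform distribution. Hence each of the first two coordinates of $\Lambda(P)$ names a candidate with probability $1/t+o(1)$. If neither does, the outcome contains $W_{\mathrm{MES}}$ and satisfies EJR.
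\qed
\end{proof}

\end{document}
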